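\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{An Elementary Proof of Sharp Bounds in Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Weng proved that the Huber, least squares and square-root nuclear norm estimators attain the minimax rate of matrix completion with no logarithmic factor. Their proof rests on the universality theory of Brailovskaya and van Handel. We give a short proof of all three theorems that quotes no matrix concentration inequality and needs no peeling. The logarithm is removed by one application of the Cauchy--Schwarz inequality to polynomials in random signs. The argument also weakens the conditions on the sample size and the sampling distribution.

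\medskip
\noindent\textbf{Keywords:} matrix completion, nuclear norm penalization, minimax optimality.
\end{abstract}

\section{Introduction}

Matrix completion asks for an estimate of a large low-rank matrix from noisy observations of some of its entries. The standard estimators minimize a convex loss plus a multiple of the nuclear norm \cite{KLT,NW,K14,YSZ}. The error bounds in these papers exceed the minimax lower bound by a logarithm of the dimension. Liu and Weng \cite{LW} closed this gap for three estimators. We prove their theorems using only symmetrization, contraction and the Efron--Stein inequality.

\subsection*{Problem setup}

The data are independent pairs $(X_i,Y_i)$ with
\[
Y_i=\la X_i,A_0\ra+\xi_i,\qquad i=1,\dots,n,
\]
where $A_0\in\R^{m_1\times m_2}$ is unknown and $\la A,B\ra=\tr(A^TB)$. Each $X_i$ equals the matrix unit $e_je_k^T$ with probability $P_{jk}$, in which case we call $(j,k)$ its \emph{position}. A position may be drawn more than once.

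\subsection*{The logarithmic factor and earlier proofs}

For rank $r$, the lower bound of \cite{KLT} on the mean squared error per entry has order $r\max(m_1,m_2)/n$. The classical upper bounds lose a factor $\log(m_1+m_2)$ when the matrix Bernstein inequality is applied to sums $\sum_i\zeta_iX_i$. Klopp \cite{K15} avoided this loss for bounded noise when each entry is revealed independently and at most once. She also remarked that her technique can be adapted to repeated sampling.

For the three estimators below, the only proof we know is that of \cite{LW}. It bounds the spectral norms by the inequalities of Brailovskaya and van Handel \cite{BrvH}, after truncating the noise. It obtains the curvature of the loss from Talagrand's inequality and a peeling in two parameters. It then treats the estimators separately, using a localization argument, a matrix Bernstein bound for the bias, a passage to the limit in the Huber parameter, and estimates from \cite{K14}.

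The spectral step could instead be based on the bound of Bandeira and van Handel \cite{BavH} for independent entries, or on the recent Gaussian inequality of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}. Quoting either would leave the removal of the logarithm inside a citation and the other steps unchanged.

\subsection*{Our contribution}

We shorten each of the three steps.
\begin{itemize}
\item \emph{Spectral norms.} We prove the required moment bound directly (Lemma \ref{lem:signs}). Up to constants it is a form of the inequality in \cite{BavH}. The method of splitting multiplication by a random matrix into a degree-raising operator and its adjoint is developed for Hermite polynomials in \cite[Section 2]{BKNPW}, where its earlier history is given. We claim neither as new. For random signs and matrix units, we observe that the method reduces to Cauchy--Schwarz and a count of edge endpoints, even with repeated positions.
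\item \emph{Curvature.} After rescaling, the loss has to be bounded below on a single set. The target rate leaves enough room to do this with a variance bound.
\item \emph{The estimators.} All three satisfy one inequality, so one lemma gives all three rates.
\end{itemize}

Section \ref{sec:main} states the results and compares them with \cite{LW}. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusion} concludes.

\section{Main Results}\label{sec:main}

Let $M=\max(m_1,m_2)$, $m=\min(m_1,m_2)$ and $d=m_1+m_2$. We take $d\ge3$, since the theorems are vacuous for $d=2$. The spectral, nuclear, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. Throughout, $\operatorname{rank}(A_0)\le r$ and $\|A_0\|_\infty\le a$, with $r\ge1$ and $a>0$.

\begin{assumption}\label{as:design}
For constants $L_2,L_3$ and a parameter $\mu\ge1$, and for all $j,k$,
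\[
\sum_{k'}P_{jk'}\le\frac{L_2}{m},\qquad
\sum_{j'}P_{j'k}\le\frac{L_2}{m},\qquad
\frac1{\mu m_1m_2}\le P_{jk}\le\frac{L_3}{m\log d}.
\]
\end{assumption}

Assumption 1 of \cite{LW} is the same with the last inequality strengthened to
\begin{equation}\label{eq:old-design}
\max_{j,k}P_{jk}\le\frac{L_3}{m\log^3d}.
\end{equation}
Put $L_0=4e\sqrt{2L_2+2L_3+11}$ and $K=\max(\sigma,a)$, where $\sigma$ is the noise level specified below. For each estimator $A$, and for any choice of minimizer in its definition, we prove
\begin{equation}\label{eq:rate}
\frac{\|A-A_0\|_F^2}{m_1m_2}\le C_2\,\frac{\mu^2K^2rM}{n}.
\end{equation}

\subsection{Matrix completion with heavy tailed noise}

\begin{assumption}\label{as:heavy}
$\E[\xi_i\mid X_i]=0$ and $\E[\xi_i^2\mid X_i]\le\sigma^2$ for every $i$.
\end{assumption}

The Huber loss $l_\tau(x)$ equals $x^2/2$ for $|x|\le\tau$ and $\tau|x|-\tau^2/2$ otherwise. The estimator of \cite{YSZ} is
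\[
\hat A_H\in\argmin_{\|A\|_\infty\le a}\Big\{\frac1n\sum_{i=1}^n l_\tau(Y_i-\la X_i,A\ra)+\lambda\|A\|_*\Big\}.
\]

\begin{theorem}\label{thm:huber}
Under Assumptions \ref{as:design} and \ref{as:heavy}, take $C_1\ge2L_0$ and
\[
\lambda=\frac{C_1K}{\sqrt{nm}},\qquad 4K\le\tau\le\frac{K}{\log d}\sqrt{\frac nm}.
\]
Suppose that one of the following holds.

\textbf{Part I:} each $\xi_i$ is symmetric given $X_i$.

\textbf{Part II:} $\tau\ge K\sqrt{n/M}$.

\noindent Then $\hat A_H$ satisfies \eqref{eq:rate} with probability at least $1-2/d$, where $C_2$ depends only on $C_1$.
\end{theorem}

For comparison, the result of Liu and Weng reads as follows.

\begin{theorem}[Theorem 2.1 in \cite{LW}]\label{thm:huber-old}
Under Assumption \ref{as:heavy}, take $\lambda=C_1K/\sqrt{nm}$ and $\tau=K\sqrt{n/m}/\log^2d$.

\textbf{Part I:} If Assumption \ref{as:design} and \eqref{eq:old-design} hold, each $\xi_i$ is symmetric given $X_i$, and $n\ge160m\log^4d$, then $\hat A_H$ satisfies \eqref{eq:rate} with probability at least $1-2/d$, for suitable $C_1,C_2$ depending on $L_2,L_3$.

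\textbf{Part II:} If the sampling is uniform, $n\ge160m\log^5d$ and $M\ge m\log^4d$, then $\hat A_H$ satisfies \eqref{eq:rate} with probability at least $1-3/d$, for suitable universal $C_1,C_2$.
\end{theorem}

Theorem \ref{thm:huber} contains Theorem \ref{thm:huber-old}, for the following reasons.
\begin{enumerate}
\item The value of $\tau$ in Theorem \ref{thm:huber-old} lies in our range once $n\ge16m\log^4d$.
\item For this value, $\tau\ge K\sqrt{n/M}$ is equivalent to $M\ge m\log^4d$.
\item Uniform sampling satisfies Assumption \ref{as:design} with $L_2=L_3=\mu=1$, since $\log d\le M$. The constants are then universal. Our Part II also allows non-uniform sampling.
\end{enumerate}

\subsection{Matrix completion with known variance}

\begin{assumption}\label{as:light}
For every $i$, $\E[\xi_i\mid X_i]=0$, $\E\xi_i^2=\sigma^2>0$, and $\E[e^{t\xi_i/\sigma}\mid X_i]\le e^{L_1^2t^2}$ for all $t\in\R$.
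\end{assumption}

Write $\Phi(A)=\big(\frac1n\sum_i(Y_i-\la X_i,A\ra)^2\big)^{1/2}$. The least squares estimator of \cite{K14} is
\[
\hat A\in\argmin_{\|A\|_\infty\le a}\big\{\Phi(A)^2+\lambda\|A\|_*\big\}.
\]

\begin{theorem}\label{thm:ls}
Under Assumptions \ref{as:design} and \ref{as:light}, let $n\ge m\log^2d$ and take $\lambda=C_1\sigma/\sqrt{nm}$ with $C_1\ge12L_0L_1$. Then $\hat A$ satisfies \eqref{eq:rate} with probability at least $1-2/d$, where $C_2$ depends only on $C_1,L_0$.
\end{theorem}

This contains Theorem 2.3 of \cite{LW}, which reaches the same conclusion under \eqref{eq:old-design} and
\begin{equation}\label{eq:old-n}
n\ge Cm\log^4d\,(\log d+\log n)
\end{equation}
for a universal constant $C$.

\subsection{Matrix completion with unknown variance}

The square-root estimator of \cite{K14} can be tuned without knowing $\sigma$:
\[
\hat A_S\in\argmin_{\|A\|_\infty\le a}\big\{\Phi(A)+\lambda\|A\|_*\big\}.
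\]

\begin{theorem}\label{thm:sqrt}
Under Assumptions \ref{as:design} and \ref{as:light}, let $n\ge m\log^2d$ and take $\lambda=C_1/\sqrt{nm}$ with $C_1\ge24L_0L_1$. Then $\hat A_S$ satisfies \eqref{eq:rate} with probability at least $1-3/d$, where $C_2$ depends only on $C_1,L_0,L_1$.
\end{theorem}

This contains Theorem 2.5 of \cite{LW}, which also assumes \eqref{eq:old-design}, \eqref{eq:old-n} and that $n$ exceeds a constant multiple of $\mu Mr$.

\section{Proofs}\label{sec:proofs}

We keep the usual outline of \cite{NW,K14}. A spectral norm bound confines the error to a cone of nearly low-rank matrices, and the loss is strongly convex on the relevant part of that cone. The spectral bound is proved in Section \ref{sec:spectral}, independently of the other subsections.

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of everything else. We use three standard facts.
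\begin{itemize}
\item \emph{Symmetrization.} For independent random vectors $Z_i$ and convex $\Psi$,
\[
\E\,\Psi\Big(\sum_i(Z_i-\E Z_i)\Big)\le\E\,\Psi\Big(2\sum_i\epsilon_iZ_i\Big),
\]
whenever the expectations exist. (By convexity, $\E\Psi(\sum_i\epsilon_i(Z_i-Z_i'))$ lies between the two sides, where the $Z_i'$ are independent copies.)
\item \emph{Contraction} \cite[Theorem 11.6]{BLM}. If $T\subset\R^n$ is bounded and each $\varphi_i:\R\to\R$ is $\ell$-Lipschitz with $\varphi_i(0)=0$, then $\E\sup_{t\in T}\sum_i\epsilon_i\varphi_i(t_i)\le\ell\,\E\sup_{t\in T}\sum_i\epsilon_it_i$.
\item \emph{Efron--Stein} \cite[Theorem 3.1]{BLM}. Let $F$ be a square-integrable function of independent variables, and let $F^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. Then $\var F\le\sum_i\E(F^{(i)}-F)_+^2$.
\end{itemize}

Set
\[
\|B\|_w^2=\sum_{j,k}P_{jk}B_{jk}^2=\E\la X_i,B\ra^2,\qquad
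\theta=\frac{m\log^2d}{n},\qquad
\delta=\frac{L_0}{\sqrt{nm}},\qquad
\rho=\sqrt{\mu rm_1m_2}.
\]
Each of our three theorems has $\theta\le1$. Assumption \ref{as:design} and $m_1m_2=mM$ give
\begin{equation}\label{eq:scales}
\sqrt r\,\|B\|_F\le\rho\|B\|_w,\qquad
\rho\delta=L_0\sqrt{\mu rM/n}\ge\sqrt{d/n}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:huber}}

The next lemma serves all three estimators. In it, $\zeta_i$ stands for the derivative of the loss at $\xi_i$, and $q_i$ marks observations at which the loss is quadratic.

\begin{lemma}\label{lem:general}
Let Assumption \ref{as:design} hold and $\theta\le1$. Let $(X_i,\zeta_i,q_i)$ be independent triples with $q_i\in\{0,1\}$ such that, for some $\nu>0$,
\[
\text{\rm(a) }\ \E[e^{\theta\zeta_i^2/\nu^2}\mid X_i]\le1+2\theta,\qquad
\text{\rm(b) }\ |\E[\zeta_i\mid X_i]|\le\nu\sqrt{M/n},\qquad
\text{\rm(c) }\ \E[q_i\mid X_i]\ge\tfrac34.
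\]
Put $G=\frac1n\sum_i\zeta_iX_i$ and $Q(B)=\frac1n\sum_iq_i\la X_i,B\ra^2$. With probability at least $1-2/d$, the following holds simultaneously for all $\Lambda\ge4\nu\delta$ and all $A=A_0+\Delta$ with $\|A\|_\infty\le a$. If
\begin{equation}\label{eq:basic}
Q(\Delta)\le2\la G,\Delta\ra+\Lambda(\|A_0\|_*-\|A\|_*),
\end{equation}
then
\begin{equation}\label{eq:general}
\frac{\|\Delta\|_F^2}{m_1m_2}\le\max\big(16\Lambda\sqrt{nm},\,132L_0a\big)^2\,\frac{\mu^2rM}{n}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:huber}]
Take $\nu=K$, $\zeta_i=l_\tau'(\xi_i)$ and, as in \cite{LW}, $q_i=\mathbf 1\{|\xi_i|\le\tau/2\}$. Then $|\zeta_i|=\min(|\xi_i|,\tau)$ and $\theta\tau^2\le K^2$, so (a) follows from $e^x\le1+2x$ on $[0,1]$. In Part I, $\E[\zeta_i\mid X_i]=0$. In Part II,
\begin{equation}\label{eq:bias}
|\E[\zeta_i\mid X_i]|=|\E[\zeta_i-\xi_i\mid X_i]|
\le\E\big[|\xi_i|\mathbf 1\{|\xi_i|>\tau\}\mid X_i\big]\le\frac{\sigma^2}{\tau}\le K\sqrt{M/n}.
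\end{equation}
Thus (b) holds in both parts. Chebyshev's inequality gives (c), since $\tau\ge4\sigma$.

The function $l_\tau$ is convex, and equals $x^2/2$ on $[-\tau,\tau]$. Since $2a\le\tau/2$,
\[
l_\tau(\xi_i-t)-l_\tau(\xi_i)\ge-\zeta_it+q_it^2/2\qquad\text{for }|t|\le2a.
\]
Put $t=\la X_i,\hat A_H-A_0\ra$ and average over $i$. The objective at $\hat A_H$ is at most its value at $A_0$, so \eqref{eq:basic} holds with $\Lambda=2\lambda\ge4\nu\delta$. Now \eqref{eq:general} gives \eqref{eq:rate} with $C_2=(66C_1)^2$.
\end{proof}

\begin{remark}
If $\E[|\xi_i|^{2+\kappa}\mid X_i]\le\sigma^{2+\kappa}$ for some $\kappa>0$, then $\sigma^2/\tau$ in \eqref{eq:bias} can be replaced by $\sigma^{2+\kappa}/\tau^{1+\kappa}$. For $\tau=K\sqrt{n/m}/\log^2d$ and $n\ge16m\log^{4+4/\kappa}d$, this is at most $K\sqrt{m/n}$. So the extension noted in \cite{LW}, which needs neither symmetry nor a condition on $M/m$, follows too.
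\end{remark}

The proof of Lemma \ref{lem:general} uses the following form of restricted strong convexity.

\begin{lemma}\label{lem:rsc}
In the setting of Lemma \ref{lem:general}, with probability at least $1-1/d$, we have $Q(\Delta)\ge\frac14\|\Delta\|_w^2$ for every $\Delta$ with
\[
\|\Delta\|_\infty\le2a,\qquad\|\Delta\|_*\le8\rho\|\Delta\|_w,\qquad\|\Delta\|_w\ge132a\rho\delta.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:general}]
Work on the event where the conclusion of Lemma \ref{lem:rsc} holds and $\|G-\E G\|\le\nu\delta$. By Lemmas \ref{lem:rsc} and \ref{lem:spectral}, it has probability at least $1-2/d$. By (b) and \eqref{eq:scales}, $\la\E G,B\ra\le\nu\rho\delta\|B\|_w$ for every matrix $B$. Hence
\[
2\la G,\Delta\ra\le\tfrac12\Lambda\|\Delta\|_*+\Lambda\rho\|\Delta\|_w.
\]

We split $\Delta$ as in \cite{NW,K14}. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the orthogonal complements of the column and row spaces of $A_0$. Put $\Delta_2=\Pi_1\Delta\Pi_2$ and $\Delta_1=\Delta-\Delta_2$. Then $\|A_0+\Delta_2\|_*=\|A_0\|_*+\|\Delta_2\|_*$, $\operatorname{rank}(\Delta_1)\le2r$ and $\|\Delta_1\|_F\le\|\Delta\|_F$. Therefore
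\[
\|A_0\|_*-\|A\|_*\le\|\Delta_1\|_*-\|\Delta_2\|_*\le2\|\Delta_1\|_*-\|\Delta\|_*\le3\rho\|\Delta\|_w-\|\Delta\|_*.
\]
Inserting both bounds in \eqref{eq:basic} gives
\[
Q(\Delta)+\tfrac12\Lambda\|\Delta\|_*\le4\Lambda\rho\|\Delta\|_w.
\]
In particular $\|\Delta\|_*\le8\rho\|\Delta\|_w$. So either $\|\Delta\|_w<132a\rho\delta$, or Lemma \ref{lem:rsc} applies and yields $\|\Delta\|_w\le16\Lambda\rho$. Since $\|\Delta\|_F^2/(m_1m_2)\le\mu\|\Delta\|_w^2$, both cases give \eqref{eq:general}.
\end{proof}

\subsection{Proof of restricted strong convexity}

\begin{proof}[Proof of Lemma \ref{lem:rsc}]
Let $\alpha=1/(66\rho\delta)$. For every $\Delta$ in the statement, $\Delta/\|\Delta\|_w$ lies in the compact set
\[
\mathcal B=\{B:\ \|B\|_w=1,\ \|B\|_*\le8\rho,\ \|B\|_\infty\le\alpha\}.
\]
We may assume that $\mathcal B$ is nonempty. It suffices to show that $F=\min_{B\in\mathcal B}Q(B)$ is at least $1/4$ with probability at least $1-1/d$.

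We bound the mean in the standard way \cite{NW,K14}. Let $R=\frac1n\sum_i\epsilon_iX_i$. Since $e^\theta\le1+2\theta$, Lemma \ref{lem:spectral} with multipliers $\epsilon_i$ and $\nu=1$ gives $\E\|R\|\le\delta$. By (c), $\E Q(B)\ge3/4$ on $\mathcal B$. Symmetrize, and then apply contraction conditionally on the sample to the $2\alpha$-Lipschitz functions $t\mapsto q_i\min(t^2,\alpha^2)$:
\begin{align*}
\tfrac34-\E F\le\E\max_{B\in\mathcal B}\big(\E Q(B)-Q(B)\big)
&\le2\,\E\max_{B\in\mathcal B}\frac1n\sum_i\epsilon_iq_i\la X_i,B\ra^2\\
&\le4\alpha\,\E\max_{B\in\mathcal B}\la R,B\ra\le32\alpha\rho\delta.
\end{align*}

For the variance, choose a minimizer $B^*$ of $Q$ on $\mathcal B$ as a function of $(X_i,q_i)_{i\le n}$. Replace $(X_i,q_i)$ by an independent copy $(X_i',q_i')$. Testing the new minimum at $B^*$ gives $F^{(i)}-F\le\la X_i',B^*\ra^2/n$. As $X_i'$ is independent of $B^*$, the Efron--Stein inequality yields
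\[
\var F\le\frac1{n^2}\sum_i\E\la X_i',B^*\ra^4\le\frac{\alpha^2}{n}\,\E\|B^*\|_w^2=\frac{\alpha^2}{n}.
\]
By Chebyshev's inequality and \eqref{eq:scales}, with probability at least $1-1/d$,
\[
F\ge\E F-\alpha\sqrt{d/n}\ge\tfrac34-33\alpha\rho\delta=\tfrac14.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:ls}}

Apply Lemma \ref{lem:general} with $\zeta_i=\xi_i$, $q_i=1$ and $\nu=3L_1\sigma$. Conditions (b) and (c) are immediate. If $g$ is an independent standard normal variable, then
\begin{equation}\label{eq:psi}
\E[e^{\xi_i^2/\nu^2}\mid X_i]=\E[e^{\sqrt2g\xi_i/\nu}\mid X_i]\le\E e^{2g^2/9}=3/\sqrt5<2.
\end{equation}
Jensen's inequality now gives (a), since $2^\theta\le1+\theta$ for $\theta\in[0,1]$. Moreover,
\begin{equation}\label{eq:square}
\Phi(A_0+\Delta)^2-\Phi(A_0)^2=Q(\Delta)-2\la G,\Delta\ra.
\end{equation}
So $\hat A$ satisfies \eqref{eq:basic} with $\Lambda=\lambda\ge4\nu\delta$, and \eqref{eq:general} gives \eqref{eq:rate}. \qed

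\subsection{Proof of Theorem \ref{thm:sqrt}}

If $n<288L_1^4d$, then \eqref{eq:rate} holds with $C_2=2304L_1^4$, because its left side is at most $4a^2$ and $d\le2M$. So let $n\ge288L_1^4d$, and keep $\zeta_i,q_i,\nu$ from the preceding proof. By \eqref{eq:psi}, $\E\xi_i^4\le2\nu^4=162L_1^4\sigma^4$. Chebyshev's inequality for $\Phi(A_0)^2=\frac1n\sum_i\xi_i^2$ gives
\[
\Pb\big(|\Phi(A_0)^2-\sigma^2|>\tfrac34\sigma^2\big)\le288L_1^4/n\le1/d.
\]
Thus, with probability at least $1-3/d$, the conclusion of Lemma \ref{lem:general} holds and $\sigma/2\le\Phi(A_0)\le2\sigma$.

We now trade the square root for a data-dependent penalty, a familiar idea for the square-root and scaled lasso \cite{BCW,SZ}. By optimality,
\[
\Phi(\hat A_S)-\Phi(A_0)\le\lambda(\|A_0\|_*-\|\hat A_S\|_*).
\]
Multiply by $\Phi(\hat A_S)+\Phi(A_0)$ and use \eqref{eq:square}. The result is \eqref{eq:basic} with $\Lambda=\lambda(\Phi(\hat A_S)+\Phi(A_0))$. The entrywise constraint gives $\Phi(\hat A_S)\le\Phi(A_0)+2a$, so
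\[
4\nu\delta\le\lambda\sigma/2\le\Lambda\le6K\lambda.
\]
Lemma \ref{lem:general} is uniform in $\Lambda$, so it applies to this random value and gives \eqref{eq:rate}. \qed

\subsection{Sharp bounds for spectral norms}\label{sec:spectral}

\begin{lemma}\label{lem:spectral}
Let Assumption \ref{as:design} hold. Let $(X_i,\zeta_i)$ be independent pairs with $\E[e^{\theta\zeta_i^2/\nu^2}\mid X_i]\le1+2\theta$, and put $G=\frac1n\sum_i\zeta_iX_i$. Then
\[
\E\|G-\E G\|\le\nu\delta\qquad\text{and}\qquad\Pb(\|G-\E G\|>\nu\delta)\le1/d.
\]
\end{lemma}

We first treat the case where only the signs are random. For a set $I$ of positions, let $W(I)$ be the sum of $\zeta_i^2$ over those $i$ for which the position of $X_i$ lies in $I$.

\begin{lemma}\label{lem:signs}
Fix matrix units $X_i$, real numbers $\zeta_i$ and an integer $p\ge1$. Then
\[
\E\Big\|\sum_i\epsilon_i\zeta_iX_i\Big\|^{2p}\le d\,(4V)^p,\qquad\text{where}\quad
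V=\max_{I\text{ a row or column}}W(I)+(p-1)\max_{|I|=1}W(I).
\]
\end{lemma}

\begin{proof}
Form a bipartite multigraph whose $d$ vertices are the rows and columns, and in which edge $i$ joins the row and the column of $X_i$. Write $i\sim uv$ if edge $i$ joins $u$ and $v$, and in that case set $J_i=e_ue_v^T+e_ve_u^T\in\R^{d\times d}$. The symmetric matrix $H=\sum_i\epsilon_i\zeta_iJ_i$ has the same norm as $\sum_i\epsilon_i\zeta_iX_i$.

For $S\subseteq\{1,\dots,n\}$ let $\epsilon_S=\prod_{i\in S}\epsilon_i$. Consider the Euclidean space of polynomials $f=\sum_{|S|\le p}\epsilon_Sf_S$ with coefficients $f_S\in\R^d$ and squared norm $\E\|f\|_2^2=\sum_{S,v}f_S(v)^2$. On this space define an operator $\mathcal C$ by
\[
(\mathcal Cf)_T=\sum_{i\in T}\zeta_iJ_if_{T\setminus\{i\}},\qquad|T|\le p.
\]
Multiplying $\epsilon_S$ by $\epsilon_i$ either adds $i$ to $S$ or removes it. If $f$ has degree less than $p$, the additions in $Hf$ make up $\mathcal Cf$ and the removals make up $\mathcal C^*f$, where $\mathcal C^*$ is the adjoint. Starting from a constant polynomial $e_v$, we get $H^pe_v=(\mathcal C+\mathcal C^*)^pe_v$. Hence
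\[
\E\|H\|^{2p}\le\E\tr H^{2p}=\sum_v\E\|H^pe_v\|_2^2\le d\,(2\|\mathcal C\|)^{2p}.
\]

It remains to show that $\|\mathcal C\|^2\le V$. Let $\deg_T(u)$ be the number of edges of $T$ at $u$. The sum
\[
(\mathcal Cf)_T(u)=\sum_v\ \sum_{i\in T,\ i\sim uv}\zeta_if_{T\setminus\{i\}}(v)
\]
has $\deg_T(u)$ terms. Apply Cauchy--Schwarz and substitute $S=T\setminus\{i\}$, so that $\deg_T(u)=1+\deg_S(u)$:
\[
\sum_{T,u}(\mathcal Cf)_T(u)^2\le\sum_{|S|<p}\sum_vf_S(v)^2
\Big[\sum_u\big(1+\deg_S(u)\big)\sum_{i\notin S,\ i\sim uv}\zeta_i^2\Big].
\]
In the bracket, the term $1$ contributes at most $W(I)$, where $I$ is the row or column $v$. Only vertices $u$ on the side opposite to $v$ occur. Each edge has one endpoint on that side, so their degrees $\deg_S(u)$ add up to $|S|\le p-1$. The term $\deg_S(u)$ therefore contributes at most $(p-1)\max_{|I|=1}W(I)$, and the bracket is at most $V$.
\end{proof}

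\begin{proof}[Proof of Lemma \ref{lem:spectral}]
Take $p=\lceil\log d\rceil$, so that $p-1\le\log d\le p\le2\log d$. Write $P(I)=\sum_{(j,k)\in I}P_{jk}$. By independence,
\[
\E e^{\theta W(I)/\nu^2}\le(1+2\theta P(I))^n\le e^{2n\theta P(I)}.
\]
Let $U$ be the maximum of $\theta\big(W(I)/\nu^2-2nP(I)\big)$ as $I$ ranges over the rows, the columns, the single positions and the empty set. There are at most $(m_1+1)(m_2+1)\le d^2$ such sets. Thus $U\ge0$ and $\E e^U\le d^2\le e^{2p}$. Since $x^p\le(p/e)^pe^x$ for $x\ge0$, we get $(\E U^p)^{1/p}\le ep$.

Each of these sets satisfies $W(I)\le\nu^2(2nP(I)+U/\theta)$. By Assumption \ref{as:design} and $4e<11$,
\[
V\le\frac{n\nu^2}{m}\Big(2L_2+2L_3+\frac{pU}{\log^2d}\Big),
\qquad\text{so}\qquad
(\E V^p)^{1/p}\le\frac{n\nu^2}{m}(2L_2+2L_3+11).
\]
Symmetrize and apply Lemma \ref{lem:signs} conditionally on $(X_i,\zeta_i)_{i\le n}$. As $d^{1/(2p)}\le\sqrt e$,
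\[
\big(\E\|G-\E G\|^{2p}\big)^{1/(2p)}\le\frac4n\,d^{1/(2p)}(\E V^p)^{1/(2p)}\le\frac{\nu\delta}{\sqrt e}.
\]
This implies the bound on the mean. Markov's inequality gives $\Pb(\|G-\E G\|>\nu\delta)\le e^{-p}\le1/d$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The three theorems of \cite{LW} follow from one moment bound and one variance bound. Lemma \ref{lem:signs} shows why the logarithm disappears. The moment order $p\approx\log d$ multiplies the weight of a single entry, whereas in the classical bounds it multiplies the weight of a whole row or column.

The loss enters the proof only through conditions (a)--(c) and inequality \eqref{eq:basic}, so Lemma \ref{lem:general} applies to any estimator for which these can be checked. One restriction of \cite{LW} remains in weaker form. For asymmetric noise with only two moments, the conditions on $\tau$ in Theorem \ref{thm:huber} force $M\ge m\log^2d$, and we do not treat nearly square matrices in that case.

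\begin{thebibliography}{99}

\bibitem{BKNPW}
A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang (2026).
Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

\bibitem{BavH}
A.~S. Bandeira and R.~van Handel (2016).
Sharp nonasymptotic bounds on the norm of random matrices with independent entries.
\emph{Ann. Probab.} \textbf{44}, 2479--2506.

\bibitem{BCW}
A.~Belloni, V.~Chernozhukov and L.~Wang (2011).
Square-root lasso: pivotal recovery of sparse signals via conic programming.
\emph{Biometrika} \textbf{98}, 791--806.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart (2013).
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem{BrvH}
T.~Brailovskaya and R.~van Handel (2024).
Universality and sharp matrix concentration inequalities.
\emph{Geom. Funct. Anal.} \textbf{34}, 1734--1838.

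\bibitem{K14}
O.~Klopp (2014).
Noisy low-rank matrix completion with general sampling distribution.
\emph{Bernoulli} \textbf{20}, 282--303.

\bibitem{K15}
O.~Klopp (2015).
Matrix completion by singular value thresholding: sharp bounds.
\emph{Electron. J. Stat.} \textbf{9}, 2348--2369.

\bibitem{KLT}
V.~Koltchinskii, K.~Lounici and A.~B. Tsybakov (2011).
Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion.
\emph{Ann. Statist.} \textbf{39}, 2302--2329.

\bibitem{LW}
D.~Liu and H.~Weng (2024).
Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

\bibitem{NW}
S.~Negahban and M.~J. Wainwright (2012).
Restricted strong convexity and weighted matrix completion: optimal bounds with noise.
\emph{J. Mach. Learn. Res.} \textbf{13}, 1665--1697.

\bibitem{SZ}
T.~Sun and C.-H. Zhang (2012).
Scaled sparse linear regression.
\emph{Biometrika} \textbf{99}, 879--898.

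\bibitem{YSZ}
M.~Yu, Q.~Sun and W.-X. Zhou (2024).
Low-rank matrix recovery under heavy-tailed errors.
\emph{Bernoulli} \textbf{30}, 2326--2345.

\end{thebibliography}

\end{document}
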